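# Uniqueness and non-uniqueness of Nash equilibria in an exploratory mean-variance game

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study $n$ agents who trade in an incomplete market and evaluate their relative wealth by a Choquet-regularized mean-variance criterion. For two agents, Guo, Han, Wang and Yuen (2025) found one time-consistent Nash equilibrium and left its uniqueness open. For a bounded market price of risk, we prove that there is exactly one equilibrium among all feedback policies that have positive variance, are continuous in time and are uniformly Hölder continuous in the state. These policies may depend on the wealth of every agent and may be unbounded. The horizon is arbitrary, and nothing is assumed about the value functions. We also show that continuity cannot be dropped. For every pair of competition weights in $(0,1)$, we construct a two-agent game with a continuum of bounded, nondegenerate, discontinuous equilibria, whose values differ from those of the continuous one.

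## 1 Introduction

The mean-variance criterion of Markowitz (1952) does not obey the dynamic programming principle, so an investor who cannot commit has to look for an equilibrium among his successive selves. Basak and Chabakauri (2010) computed such a policy in incomplete markets, and Björk et al. (2017) developed the general theory of extended Hamilton–Jacobi–Bellman (HJB) systems.

Reinforcement learning adds exploration to this problem. Wang et al. (2020) modelled exploration by distribution-valued controls, Dai et al. (2023) used their model to learn equilibrium mean-variance policies, and Han et al. (2023) introduced Choquet regularizers. Competition among mean-variance agents was studied by Guan and Hu (2022). Guo et al. (2025) joined these two lines of work. Their Theorem 2 gives a Nash equilibrium of a two-agent exploratory game, obtained by postulating value functions that are affine in wealth. They note that uniqueness is open.

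The known uniqueness results concern other settings. Hu et al. (2017) and Wang (2018a) treat open-loop equilibria of a single investor, and Wang (2018b) leaves the closed-loop case with random coefficients unresolved. Lei et al. (2024) and Huang et al. (2026) study the well-posedness of equilibrium equations for one agent. Among works on games, Possamaï and Rossato (2025) characterize equilibria by backward stochastic differential equations. The closest analytic result is that of Lei and Pun (2024), who allow controlled diffusion but consider only time inconsistency caused by the initial time, which excludes the variance.

We make three contributions.

**Firstly**, we prove that the equilibrium of Guo et al. (2025) is the only one in a large class of feedback profiles (Theorem 2). The class contains all continuous policies with positive variance that are uniformly Lipschitz in the state, and in particular affine wealth feedback. The result holds for any number of agents and any horizon.

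**Secondly**, we identify why competition does not destroy uniqueness. An opponent's exploration enters an agent's variance, and it depends on a second derivative of the opponent's value function. The HJB system is therefore coupled at the highest order, and shortening the time interval does not make the coupling small. We control it by a Fourier estimate (Lemma 4), which for two agents requires only $k_1k_2<1$.

**Thirdly**, we show that uniqueness is false among Borel feedback policies (Theorem 3). In the additional equilibria, the agent who values exploration less suppresses the exploration of his opponent and gains by doing so.

Our uniqueness theorem requires a bounded market price of risk and nondegenerate bounded volatilities. It covers the Gaussian mean return model of Guo et al. (2025) only after the risk premium is truncated.

Section 2 sets up the game. Section 3 characterizes equilibria and states the main theorem, whose uniqueness part is proved in Section 4. Section 5 constructs the discontinuous equilibria, and Section 6 concludes.

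## 2 Formulation of problem

Let $\mathcal M^2$ be the set of distributions on $\mathbb R$ with finite second moment. For $\Pi\in\mathcal M^2$, write $Q_\Pi$, $\mu(\Pi)$ and $\sigma(\Pi)$ for its quantile function, mean and standard deviation. We give $\mathcal M^2$ the Wasserstein distance $\|Q_\Pi-Q_{\Pi'}\|_2$.

A map $f(t,z)$ into a metric space is called *uniformly Hölder* if it is jointly continuous and, for some $L$ and $\kappa\in(0,1)$,
$$\operatorname{dist}(f(t,z),f(t,z'))\le L|z-z'|^\kappa\qquad\text{for all }t\text{ and }|z-z'|\le1 .$$
Such a map may grow linearly. By lowering $\kappa$, we use one exponent for all maps under consideration.

### 2.1 Exploratory wealth process

The interest rate is $r$. On $[0,T]$, the stock and the factor satisfy
$$\frac{dS}{S}=a(t,Y)\,dt+b(t,Y)\,dB,\qquad dY=m(t,Y)\,dt+v(t,Y)\big[\rho\,dB+\sqrt{1-\rho^2}\,d\widetilde B\big],$$
where $\rho\in[-1,1]$. Put $\theta=(a-r)/b$.

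Agent $i\in\{1,\dots,n\}$ draws his discounted stock position from a distribution $\Pi_i(t)\in\mathcal M^2$. As in Guo et al. (2025), his discounted wealth follows
$$dX_i=\alpha_i(\theta\,dt+dB)+\beta_i\,d\overline B_i,\qquad \alpha_i=b\,\mu(\Pi_i),\quad \beta_i=b\,\sigma(\Pi_i).\tag{2.1}$$
The Brownian motions $B,\widetilde B,\overline B_1,\dots,\overline B_n$ are independent.

The state is $Z=(X,Y)$, with values $z=(x,y)\in\mathbb R^{n+1}$. Its diffusion matrix satisfies, for all $(\xi,\xi_0)\in\mathbb C^{n+1}$,
$$|\alpha\cdot\xi+\rho v\xi_0|^2+(1-\rho^2)v^2|\xi_0|^2+\sum_j\beta_j^2|\xi_j|^2\ge c_0\big(|\xi|^2+|\xi_0|^2\big).\tag{2.2}$$
Here $c_0>0$ depends only on an upper bound for $|\alpha|$ and positive lower bounds for $v$ and the $\beta_j$. This follows from $|\rho v\xi_0|^2\le2|\alpha\cdot\xi+\rho v\xi_0|^2+2|\alpha|^2|\xi|^2$.

### 2.2 Objective function

Let $K=(k_{ij})$ be a matrix with zero diagonal, and write $\hat x=(I-K)x$ for any vector $x$. The Choquet regularizer is
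$$\Phi_h(\Pi)=\int_0^1Q_\Pi(1-p)h'(p)\,dp.$$
Agent $i$ has risk aversion $\gamma_i>0$ and objective
$$J_i(t,z)=\mathbb E_{t,z}\Big[\hat X_i(T)+\int_t^T\lambda_i(t')\Phi_{h_i}(\Pi_i(t'))\,dt'\Big]-\frac{\gamma_i}2\operatorname{Var}_{t,z}\big[\hat X_i(T)\big].$$
The following assumption is in force throughout.

**Assumption 1.**

1. The functions $\theta$ and $b$ are bounded and uniformly Hölder. The functions $m$ and $v$ are continuous, and Lipschitz in $y$ uniformly in $t$. Moreover, $v$ is bounded, $\inf b>0$ and $\inf v>0$.
2. Each $\lambda_i$ is continuous and positive on $[0,T]$. Each $h_i$ is continuous and concave on $[0,1]$, with $h_i(0)=h_i(1)=0$ and $0<\|h_i'\|_2<\infty$.
3. The matrix $I-K$ is invertible, and the matrix $(k_{ij}^2)$ has spectral radius less than one.

The last condition holds if $\sum_j|k_{ij}|<1$ for each $i$. In particular, it holds in the game of Guo et al. (2025), where $n=2$ and the weights $k_{12}=k_1$ and $k_{21}=k_2$ lie in $(0,1)$.

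We consider feedback policies $\Pi_i(t)=\pi_i(t,Z(t))$. They include the policies $\pi_i(t,\hat X_i(t),Y(t))$ of that paper. A *spike deviation* at $(t,z)$ replaces one $\pi_i$ by a constant $\nu\in\mathcal M^2$ on $[t,t+\varepsilon)$, while the opponents keep their feedback maps. We denote the result by $\pi^{i,\nu,\varepsilon}$.

**Definition 1.** A *profile* is an $n$-tuple $\pi$ of Borel maps $[0,T]\times\mathbb R^{n+1}\to\mathcal M^2$ such that:

- the means and standard deviations grow at most linearly in $z$;
- from every $(t,z)$, the state equation has a weak solution, which is unique in law;
- under every spike deviation, the state equation has a weak solution.

The profile is *regular* if each $\pi_i$ is uniformly Hölder and $\sigma(\pi_i)>0$ everywhere.

Any tuple with the last two properties is automatically a profile. Indeed, its coefficients are continuous and of linear growth, and its diffusion matrix is positive definite (Stroock and Varadhan, 1979, Chapters 6, 7 and 10). No uniform lower bound on $\sigma(\pi_i)$ is imposed.

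**Definition 2.** A profile $\pi$ is a *time-consistent Nash equilibrium* if, for all $i$, $t<T$, $z$ and $\nu$, and for any choice of weak solutions,
$$\liminf_{\varepsilon\downarrow0}\frac{J_i(t,z;\pi)-J_i(t,z;\pi^{i,\nu,\varepsilon})}{\varepsilon}\ge0 .$$

For a profile $\pi$, we write $V_i(t,z)=J_i(t,z;\pi)$ and $g_i(t,z)=\mathbb E_{t,z}[\hat X_i(T)]$. If play follows $\pi$ from time $t_1\ge t$ on, the law of total variance gives
$$J_i(t,z)=\mathbb E_{t,z}\Big[\int_t^{t_1}\lambda_i\Phi_{h_i}(\Pi_i)\,dt'+V_i(t_1,Z(t_1))\Big]-\frac{\gamma_i}2\operatorname{Var}_{t,z}\big[g_i(t_1,Z(t_1))\big].\tag{2.3}$$

## 3 Time-consistent Nash equilibrium

### 3.1 Verification theorem and its converse

Write $\partial_i=\partial/\partial x_i$ and $\nabla=(\nabla_x,\partial_y)$. The generator and the volatility vector of a function $\psi$ are
$$\mathcal L^\pi\psi=\psi_t+\theta\alpha\cdot\nabla_x\psi+m\psi_y+\tfrac12\alpha^\top\nabla_x^2\psi\,\alpha+\rho v\,\alpha\cdot\nabla_x\psi_y+\tfrac12v^2\psi_{yy}+\tfrac12\sum_j\beta_j^2\partial_j^2\psi,$$
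$$\Sigma^\pi\psi=\big(\alpha\cdot\nabla_x\psi+\rho v\psi_y,\ \sqrt{1-\rho^2}\,v\psi_y,\ \beta_1\partial_1\psi,\dots,\beta_n\partial_n\psi\big).$$
We denote the first component of $\Sigma^\pi\psi$ by $\Sigma_0^\pi\psi$.

We need two known facts. The first is the Cauchy–Schwarz inequality together with $\int_0^1h_i'=0$.

**Lemma 1** (Liu et al., 2020). *We have $\Phi_{h_i}(\Pi)\le\sigma(\Pi)\|h_i'\|_2$, with equality if and only if*
$$Q_\Pi(p)=\mu(\Pi)+\sigma(\Pi)\,\frac{h_i'(1-p)}{\|h_i'\|_2}\quad\text{a.e.}$$

The second is the Schauder theory for coefficients that need not be Hölder continuous in time.

**Lemma 2** (Brandt, 1969; Krylov and Priola, 2010). *Consider*
$$u_t+\sum_{k,l}A^{kl}\partial_k\partial_lu+\sum_kA^k\partial_ku=f\quad\text{on }[t_0,t_1]\subset[0,T],\qquad u(t_1,\cdot)=0,$$
*with continuous data and a uniformly elliptic matrix $(A^{kl})$.*

(a) *If $A^{kl}$, $A^k$ and $f$ are uniformly Hölder on the whole space, and $A^{kl}$ and $f$ are bounded, there is a unique solution $u\in C^{1,2}$ with $\sup_t\|u(t)\|_{C^{2+\kappa}}<\infty$.*

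(b) *A solution with this regularity on a ball $B_R$ satisfies*
$$\sup_t\|u(t)\|_{C^{2+\kappa}(B_{R/2})}\le C\sup_t\big(\|f(t)\|_{C^\kappa(B_R)}+\|u(t)\|_{C^0(B_R)}\big).$$
*The constant depends only on $R$, $\kappa$, $T$, the dimension, the ellipticity constant and a bound for the $C^\kappa(B_R)$ norms of the coefficients.*

The cited estimates allow data that are merely measurable in time. Thus (b) is the interior estimate, applied after extending $u$ and $f$ by zero beyond $t_1$.

The next result adapts the characterization of Björk et al. (2017) and He and Jiang (2021). We prove the required smoothness of $V_i$ and $g_i$ as part of it.

**Theorem 1.** *Let $\pi$ be regular. Then $g_i,V_i\in C^{1,2}([0,T]\times\mathbb R^{n+1})$, and their $C^{2+\kappa}$ norms on each ball are bounded in $t$. Define*
$$H_i(t,z;\nu)=\mathcal L^{\nu,\pi_{-i}}V_i-\frac{\gamma_i}2\big|\Sigma^{\nu,\pi_{-i}}g_i\big|^2+\lambda_i\Phi_{h_i}(\nu).$$
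*Then*
$$\mathcal L^\pi g_i=0,\qquad H_i(t,z;\pi_i(t,z))=0.\tag{3.1}$$
*Moreover, $\pi$ is a Nash equilibrium if and only if $\pi_i(t,z)$ maximizes $H_i(t,z;\cdot)$ for every $i$ and every $(t,z)\in[0,T]\times\mathbb R^{n+1}$.*

*Proof.* The functionals $\mu$, $\sigma$ and $\Phi_{h_i}$ are Lipschitz on $\mathcal M^2$. By Itô's formula, each of $g_i-\hat x_i$, $\mathbb E_{t,z}[\hat X_i(T)^2]-\hat x_i^2$ and the expected exploration reward has the form
$$u(t,z)=\mathbb E_{t,z}\int_t^Tf(t',Z(t'))\,dt'.$$
Here $f$ is continuous, has at most quadratic growth, and is locally Hölder in $z$ uniformly in $t$.

Compose $f$ and the coefficients of the state equation with the projection onto $\overline B_R$. By Lemma 2(a) and Itô's formula, the corresponding expectation $u_R$ is a classical solution of its Kolmogorov equation. The truncated processes have moments bounded uniformly in $R$, and they agree in law with $Z$ until they leave $B_R$. Hence $u_R\to u$ pointwise and locally boundedly.

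On any fixed ball, Lemma 2(b) bounds $u_R(t)$ in $C^{2+\kappa}$, and the equation then bounds $\partial_tu_R$. By interpolation, the spatial derivatives up to order two are locally equicontinuous in $(t,z)$. Therefore $u$ has the stated regularity and $\mathcal L^\pi u=-f$. Since $\mathcal L^\pi(g_i^2)=2g_i\mathcal L^\pi g_i+|\Sigma^\pi g_i|^2$, we obtain (3.1).

Under a spike deviation, $\mathbb E\sup_{[t,t+\varepsilon]}|Z-z|^{2k}=O(\varepsilon^k)$ for every $k$. A cutoff outside a ball and Itô's formula therefore give
$$\mathbb E\,\psi(t+\varepsilon,Z(t+\varepsilon))=\psi(t,z)+\varepsilon\mathcal L^{\nu,\pi_{-i}}\psi(t,z)+o(\varepsilon)$$
for every $\psi\in C^{1,2}$ of polynomial growth. Applying this to $V_i$, $g_i$ and $g_i^2$ in (2.3), we get
$$J_i(t,z;\pi^{i,\nu,\varepsilon})=V_i(t,z)+\varepsilon H_i(t,z;\nu)+o(\varepsilon).$$
This proves the equivalence for $t<T$. The maximizing property extends to $t=T$ by continuity. $\square$

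### 3.2 Solution to the general case

Put
$$s_i(t,y)=\frac{\lambda_i(t)\|h_i'\|_2}{\gamma_i\,b(t,y)}.$$
By Lemma 2(a), the following equations with zero terminal values have unique solutions $d(t,y)$ and $D_i(t,y)$ that are bounded in $C^{2+\kappa}$:
$$d_t+(m-\rho v\theta)d_y+\tfrac12v^2d_{yy}+\theta^2=0,\tag{3.2}$$
$$\big(\partial_t+m\partial_y+\tfrac12v^2\partial_y^2\big)D_i+\frac{\theta^2-2\rho v\theta d_y-(1-\rho^2)v^2d_y^2}{2\gamma_i}+\frac{\gamma_i}2\Big(s_i^2-\sum_jk_{ij}^2s_j^2\Big)=0.\tag{3.3}$$

**Theorem 2.** *Under Assumption 1, the game has exactly one regular time-consistent Nash equilibrium $\pi^*$. Its quantile functions are, for a.e. $p\in(0,1)$,*
$$Q_{\pi_i^*(t,z)}(p)=\frac{\theta-\rho vd_y}{b}\sum_j\frac{[(I-K)^{-1}]_{ij}}{\gamma_j}+\frac{\lambda_i(t)}{\gamma_ib^2}\,h_i'(1-p).\tag{3.4}$$
*The associated functions are $V_i^*=\hat x_i+D_i$ and $g_i^*=\hat x_i+d/\gamma_i$.*

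*Proof of existence.* This is the computation of Guo et al. (2025), carried out for $n$ agents. The profile (3.4) is regular and has
$$\hat\alpha_i^*=(\theta-\rho vd_y)/\gamma_i,\qquad\beta_i^*=s_i.$$
By (3.2) and (3.3), the functions $g_i^*$ and $V_i^*$ satisfy (3.1). Their gradients are bounded, so Itô's formula gives
$$\mathbb E_{t,z}[\hat X_i(T)]=g_i^*,\qquad \operatorname{Var}_{t,z}[\hat X_i(T)]=\mathbb E_{t,z}\int_t^T|\Sigma^{\pi^*}g_i^*|^2dt',\qquad J_i(\cdot\,;\pi^*)=V_i^*.$$
After optimizing the shape of $\nu$ by Lemma 1, the part of $H_i$ that depends on Agent $i$'s action is
$$\theta\hat\alpha_i-\frac{\gamma_i}2\Big(\hat\alpha_i+\frac{\rho vd_y}{\gamma_i}\Big)^2-\frac{\gamma_i}2\beta_i^2+\gamma_is_i\beta_i .$$
It is maximal at $(\hat\alpha_i^*,s_i)$, so Theorem 1 applies. $\square$

For $n=2$, (3.4) is the policy in Theorem 2 of Guo et al. (2025). The affine form of the value functions, which they postulate, is thus forced in every regular equilibrium. So is their observation that an agent's exploration variance does not depend on his opponent. For $n=1$, Theorem 2 gives closed-loop uniqueness for a single investor in an incomplete market.

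**Remark 1.** Equation (3.3) differs from equation (3.15) as printed in that paper, for instance in the sign of $\theta^2/(2\gamma_i)$ and the power of $k_i$. The difference does not affect the policy.

## 4 Uniqueness

Let $\pi$ be any regular Nash equilibrium, and set
$$e_i=g_i-g_i^*,\qquad U_i=\frac{V_i-V_i^*}{\gamma_i},\qquad\delta=\alpha-\alpha^*,\qquad\Delta=\beta-s,$$
$$N=|\nabla e|+|\nabla U|+|\nabla\nabla_xe|+|\nabla\nabla_xU|.$$
We show that if $e$ and $U$ vanish at some time, they also vanish shortly before it. Constants $C$ depend only on the model and the Hölder constants of $\pi$.

### 4.1 Error equations

By Theorem 1, $\pi_i$ has the optimal shape of Lemma 1, so $\lambda_i\Phi_{h_i}(\pi_i)=\gamma_is_i\beta_i$. Since $\beta_i>0$, both first-order conditions hold:
$$\theta\partial_iV_i+\Sigma_0^\pi\partial_iV_i=\gamma_i\,\partial_ig_i\,\Sigma_0^\pi g_i,\qquad \beta_i\big[\gamma_i(\partial_ig_i)^2-\partial_i^2V_i\big]=\gamma_is_i.$$
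We have $\partial_ig_i^*=\partial_iV_i^*=1$ and $\Sigma_0^\pi g_i^*=\theta/\gamma_i+\hat\delta_i$. The two conditions therefore become
$$(1+\partial_ie_i)(\hat\delta_i+\Sigma_0^\pi e_i)=\theta\partial_iU_i+\Sigma_0^\pi\partial_iU_i-\theta\partial_ie_i/\gamma_i,\tag{4.1}$$
$$\beta_i\big[(1+\partial_ie_i)^2-\partial_i^2U_i\big]=s_i.\tag{4.2}$$
Subtracting (3.1) for $\pi^*$ from (3.1) for $\pi$ gives
$$\mathcal L^\pi e_i=-\theta\hat\delta_i,\tag{4.3}$$
$$\mathcal L^\pi U_i=\sum_jk_{ij}^2\big(s_j\Delta_j+\tfrac12\Delta_j^2\big)+\tfrac12\big(\hat\delta_i^2+\Delta_i^2\big)+\Sigma^\pi g_i^*\cdot\Sigma^\pi e_i+\tfrac12|\Sigma^\pi e_i|^2.\tag{4.4}$$

Recall that $\Sigma_0^\pi=\Sigma_0^{\pi^*}+\delta\cdot\nabla_x$, that $\alpha^*$ is bounded and that $I-K$ is invertible. Where $N\le1/2$, equation (4.1) thus gives
$$|\delta|\le C\big(|\nabla e|+|\nabla U|+|\nabla\nabla_xU|\big)+CN|\delta|.$$
Together with (4.2), this yields $N_0>0$ such that, at every point where $N\le N_0$,
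$$|\delta|\le C\big(|\nabla e|+|\nabla U|+|\nabla\nabla_xU|\big),\quad |\Delta_i-s_i\partial_i^2U_i|\le C\big(|\nabla e|+N^2\big),\quad \frac{s_i}2\le\beta_i\le2s_i.\tag{4.5}$$

### 4.2 A uniform bound

The policy $\pi$ is not yet known to be bounded or uniformly nondegenerate. We obtain both properties by a continuity argument along single curves.

**Lemma 3.** *Suppose $e(t_1,\cdot)=U(t_1,\cdot)=0$ for some $t_1\in(0,T]$. Then there is $\tau_0>0$ such that, for $t\in[t_1-\tau_0,t_1]$,*
$$\|e(t)\|_{C^2(\mathbb R^{n+1})}+\|U(t)\|_{C^2(\mathbb R^{n+1})}\le C(t_1-t)^{\kappa/(2+\kappa)}.$$

*Proof.* Every point of $[0,t_1]\times\mathbb R^{n+1}$ lies on a curve $z(t)=(x_0,y(t))$ with $y'=m(t,y)$. Fix such a curve, and suppose that $N(t,z(t))\le N_0$ on $[t_2,t_1]$. No constant below depends on the curve or on $t_2$.

By (4.5) on the curve and the Hölder property of $\pi$,
$$|\alpha(t,z)|+|\beta(t,z)|\le C(1+|z-z(t)|)\qquad\text{for }t\in[t_2,t_1]\text{ and all }z.\tag{4.6}$$
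For the same reason, there is a fixed $R\in(0,1/2]$ such that all $\beta_i\ge1/C$ in the tube $|z-z(t)|\le R$.

Start the state process in this tube. By (4.6) and the Lipschitz property of $m$, the process $Z(\cdot)-z(\cdot)$ has second moments bounded by $C$ up to time $t_1$. The quantities $\mathcal L^\pi g_i^*$, $\mathcal L^\pi V_i^*$, $\Sigma^\pi g_i^*$ and $\Phi_{h_i}(\pi_i)$ are all bounded by $C(1+|\alpha|+|\beta|)$. Since $g_i=g_i^*$ and $V_i=V_i^*$ at time $t_1$, Itô's formula and (2.3) give
$$|e|+|U|\le C(t_1-t)\quad\text{in the tube}.\tag{4.7}$$

Now use the coordinates $z-z(t)$. The drift of the factor becomes $m(t,y)-m(t,y(t))$. Hence all coefficients of $\mathcal L^\pi$ are bounded in $C^\kappa(B_R)$, and the operator is uniformly elliptic there by (2.2).

Lemma 2(b), applied to (4.3), bounds $e(t)$ in $C^{2+\kappa}(B_{R/2})$. The right side of (4.4) is then bounded in $C^\kappa(B_{R/2})$, so a second application bounds $U(t)$ in $C^{2+\kappa}(B_{R/4})$. Interpolating with (4.7), we get
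$$\|e(t)\|_{C^2(B_{R/4})}+\|U(t)\|_{C^2(B_{R/4})}\le C(t_1-t)^{\kappa/(2+\kappa)},\qquad t\in[t_2,t_1].\tag{4.8}$$

Choose $\tau_0\le t_1$ so small that (4.8) implies $N(t,z(t))\le N_0/2$ when $t_1-t\le\tau_0$. The function $N(t,z(t))$ is continuous and vanishes at $t_1$. It therefore cannot reach $N_0$ on $[t_1-\tau_0,t_1]$. Thus (4.8) holds on that interval along every curve. $\square$

### 4.3 The linearized system

Put $\ell_i=\lambda_i(t_1)\|h_i'\|_2/\gamma_i$. Let $\mathcal L^0$ be the generator with $\alpha=\alpha^*$ and $\beta_i=\ell_i/b$. Its coefficients do not depend on $x$.

Fix $t_0<t_1$, $y_0\in\mathbb R$ and $\Lambda\ge1$. With $Y(t_0)=y_0$, define
$$\|f\|^2=\mathbb E\int_{t_0}^{t_1}e^{\Lambda t}\int_{\mathbb R^n}|f(t,x,Y(t))|^2dx\,dt,\qquad \|u\|_*=\Lambda\|u\|+\Lambda^{1/2}\|\nabla u\|+\|\nabla\nabla_xu\|.$$

**Lemma 4.** *Let $u=(u_1,\dots,u_n)\in C^{1,2}$ vanish at $t_1$. Suppose that $u$, $\nabla u$, $\nabla^2u$ and $u_t/(1+|y|)$ are bounded by a multiple of $e^{-|x|}$. Let $A$ be either the zero matrix or $(k_{ij}^2)$, and put*
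$$f_i=\mathcal L^0u_i-b^{-2}\sum_jA_{ij}\ell_j^2\,\partial_j^2u_j .$$
*Then $\|u\|_*\le C\|f\|$, where $C$ does not depend on $u$, $\Lambda$, $t_0$ or $y_0$.*

*Proof.* Let $\check u$ denote the Fourier transform in $x$. Fix a frequency $\xi$, and set $\eta_j=\ell_j\xi_j$ and $\Theta=\Lambda+|\xi|^2$. For a function $\varphi(t,y)$, write $[\varphi]^2=\mathbb E\int_{t_0}^{t_1}e^{\Lambda t}|\varphi(t,Y(t))|^2dt$ and
$$\Gamma(\varphi)=\big|\mathrm i(\alpha^*\cdot\xi)\varphi+\rho v\varphi_y\big|^2+(1-\rho^2)v^2|\varphi_y|^2+b^{-2}|\eta|^2|\varphi|^2 .$$
With $F_i=\mathcal L^0u_i$, direct differentiation gives
$$\big(\partial_t+m\partial_y+\tfrac12v^2\partial_y^2\big)|\check u_i|^2=\Gamma(\check u_i)+2\operatorname{Re}\big(\overline{\check u_i}\,\check F_i\big).$$
Apply Itô's formula to $e^{\Lambda t}|\check u_i(t,\xi,Y(t))|^2$ and drop the nonnegative initial value. We obtain
$$\mathbb E\int_{t_0}^{t_1}e^{\Lambda t}\big(\Lambda|\check u_i|^2+\Gamma(\check u_i)\big)dt\le2\,\mathbb E\int_{t_0}^{t_1}e^{\Lambda t}|\check u_i||\check F_i|\,dt.\tag{4.9}$$
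By (2.2), this implies $\Theta[\check u_i]^2+[\partial_y\check u_i]^2\le C[\check u_i][\check F_i]$. Hence
$$\Theta[\check u_i]+\Theta^{1/2}[\partial_y\check u_i]\le C[\check F_i]\le C[\check f]+C\sum_j\eta_j^2[\check u_j].\tag{4.10}$$

It remains to bound the last sum. We use the weights of the classical Schur test. Choose $\vartheta<1$ larger than the spectral radius of $A$. The vectors $\phi=(\vartheta I-A)^{-1}\mathbf 1$ and $\phi'=(\vartheta I-A^\top)^{-1}\mathbf 1$ are positive and satisfy $A\phi\le\vartheta\phi$ and $A^\top\phi'\le\vartheta\phi'$. With $w_i=\phi_i'/\phi_i$, all real numbers $p_i$ satisfy
$$\sum_{i,j}w_iA_{ij}p_ip_j\le\frac12\sum_{i,j}\phi_i'A_{ij}\phi_j\Big(\frac{p_i^2}{\phi_i^2}+\frac{p_j^2}{\phi_j^2}\Big)\le\vartheta\sum_iw_ip_i^2 .$$

Multiply (4.9) by $w_i\eta_i^2$, sum over $i$, and put $p_i=|\eta_i\check u_i|$. Apart from the factor $e^{\Lambda t}$, the left integrand is at least $b^{-2}|\eta|^2\sum_iw_ip_i^2$. Since $A_{ii}=0$, and $2|\eta_i\eta_j|\le|\eta|^2$ for $i\ne j$, the coupling terms on the right contribute at most
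$$b^{-2}\sum_{i\ne j}w_iA_{ij}\,2|\eta_i\eta_j|\,p_ip_j\le\vartheta\,b^{-2}|\eta|^2\sum_iw_ip_i^2 .$$
They can therefore be absorbed on the left. Using $|\eta|^2\ge\eta_i^2$, we find
$$\sum_i\big(\eta_i^2[\check u_i]\big)^2\le C\sum_i\eta_i^2[\check u_i][\check f_i],$$
and so $\sum_i\eta_i^2[\check u_i]\le C[\check f]$. Insert this in (4.10), square, integrate over $\xi$ and apply Plancherel's theorem. $\square$

### 4.4 Proof of uniqueness in Theorem 2

The functions $e$ and $U$ are continuous and vanish at $T$. Let $t_1$ be the smallest time such that they vanish on $[t_1,T]\times\mathbb R^{n+1}$, and suppose that $t_1>0$.

We work on $[t_1-\tau,t_1]$ and write $o(1)$ for constants that tend to zero with $\tau$. By Lemma 3, $N\le o(1)$. Thus (4.5) holds for small $\tau$, and
$$|\delta|+|\Delta|+|s-\ell/b|\le o(1).$$
The operator $\mathcal L^\pi-\mathcal L^0$ contains only the derivatives $\nabla_x$ and $\nabla\nabla_x$, and its coefficients are bounded by $o(1)$. Hence (4.3)–(4.5) give
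$$\Big|\mathcal L^0U_i-b^{-2}\sum_jk_{ij}^2\ell_j^2\partial_j^2U_j\Big|\le C|\nabla e|+o(1)N,$$
$$|\mathcal L^0e_i|\le C\big(|\nabla e|+|\nabla U|+|\nabla\nabla_xU|\big)+o(1)N .$$

Let $\omega(x)=\exp(-\sqrt{1+|x|^2})$, so that $|\nabla\omega|+|\nabla^2\omega|\le C\omega$. By Lemma 3 and the equations (4.3) and (4.4), the functions $\omega e$ and $\omega U$ satisfy the hypotheses of Lemma 4.

Take $t_0\in[t_1-\tau,t_1)$ and any $y_0$, and set $M=\|\omega e\|_*+\|\omega U\|_*<\infty$. Moving $\omega$ through the derivatives above creates only terms bounded by $C\omega(|e|+|U|+|\nabla e|+|\nabla U|)$. The norm of this expression is at most $C\Lambda^{-1/2}M$. Lemma 4, with $A=(k_{ij}^2)$ for $\omega U$ and $A=0$ for $\omega e$, therefore gives
$$\|\omega U\|_*\le C\big(\Lambda^{-1/2}+o(1)\big)M,\qquad \|\omega e\|_*\le C\|\omega U\|_*+C\big(\Lambda^{-1/2}+o(1)\big)M .$$
For large $\Lambda$ and small $\tau$, chosen independently of $(t_0,y_0)$, we obtain $M\le M/2$. Thus $M=0$.

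It follows that $e$ and $U$ vanish at $(t,x,Y(t))$ for a.e. $(t,x)$, almost surely. By continuity, they vanish at $(t_0,x,y_0)$ for every $x$. Since $t_0$ and $y_0$ are arbitrary, this contradicts the minimality of $t_1$.

Therefore $e=U=0$ everywhere. By (4.5), $\alpha=\alpha^*$ and $\beta=s$, and Lemma 1 gives $\pi=\pi^*$. $\square$

## 5 Discontinuous equilibria

In this section, $n=2$, and $k_{12}=k_1$ and $k_{21}=k_2$ are arbitrary numbers in $(0,1)$. We take $\theta\equiv0$ and let $b$, $\lambda_1$ and $\lambda_2$ be constant. We assume
$$s_1<k_1^2k_2\,s_2,\tag{5.1}$$
which holds whenever $\lambda_1/\lambda_2$ is small enough. By (3.3), the regular equilibrium has
$$V_i^*=\hat x_i+\frac{\gamma_i}2\big(s_i^2-k_i^2s_j^2\big)(T-t),\qquad j\ne i.$$
In particular, $V_1^*<\hat x_1$ and $V_2^*>\hat x_2$ for $t<T$.

**Theorem 3.** *For every $\eta>0$, this game has a continuum of time-consistent Nash equilibria with the following properties. The means are zero, the standard deviations are bounded and bounded away from zero, and*
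$$|V_i(t,z)-\hat x_i|\le\eta\,(T-t)\qquad\text{for all }(t,z)\text{ and }i=1,2.$$
*For small $\eta$, they satisfy $V_1>V_1^*$ and $V_2<V_2^*$ at every state with $t<T$.*

We look for values $V_i=\hat x_i+\gamma_iW_i(t,x_1+\sqrt c\,x_2)$. For $c\ge0$ and $p\in\mathbb R^2$ with $p_1<1$ and $cp_2<1$, define
$$\beta_1(p)=\frac{s_1}{1-p_1},\qquad\beta_2(p)=\frac{s_2}{1-cp_2},$$
$$F(p)=\frac12\Big(s_1\beta_1+\beta_2^2(cp_1-k_1^2),\ \ s_2\beta_2+\beta_1^2(p_2-k_2^2)\Big).$$
We shall solve $W_t+F(W'')=0$ by alternating between two branches of $F^{-1}$. The use of two phases goes back to Höllig's (1983) work on forward-backward diffusion. The switching argument is related to the infinite-time relaxation theorem of Ingalls et al. (2003).

### 5.1 Two branches

**Lemma 5.** *There is $c>0$ with the following property. Arbitrarily close to $0$ there is a point $q_0\in\mathbb R^2$, with smooth maps $P^\pm$ defined near $q_0$ and a number $\chi\in(0,1)$, such that:*

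(i) *$F(P^\pm(q))=q$ and $P_1^+>0>P_1^-$;*

(ii) *$\overline P=\chi P^++(1-\chi)P^-$ vanishes at $q_0$, and the eigenvalues of $D\overline P(q_0)$ have positive real parts.*

*Proof.* For $c=0$, the map $F$ vanishes at
$$\Big(1-\frac{s_1^2}{k_1^2s_2^2},\ \ k_2^2-\frac{s_1^2}{k_1^4s_2^2}\Big).$$
Both coordinates are positive by (5.1), and $DF$ is triangular with positive diagonal there. For small $c>0$, the implicit function theorem gives a nearby zero $p^+\in(0,\infty)^2$ at which $DF$ is invertible. Fix $c$ so small that also
$$A_1:=\frac{s_1^2}{(p_1^+)^2}<A_2:=\frac{s_2^2}{c\,(p_2^+)^2}.$$
Let $P^+$ be the local inverse of $F$ with $P^+(0)=p^+$.

For $p$ near $p^+$ and $\epsilon>0$, put $E^\epsilon(p)=\epsilon^{-1}F(-p/\epsilon)$. Then
$$2E^\epsilon(p)=\Big(\frac{s_1^2}{\epsilon+p_1}-\frac{s_2^2(cp_1+\epsilon k_1^2)}{(\epsilon+cp_2)^2},\ \ \frac{s_2^2}{\epsilon+cp_2}-\frac{s_1^2(p_2+\epsilon k_2^2)}{(\epsilon+p_1)^2}\Big).$$
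This expression is smooth at $\epsilon=0$, and
$$-2DE^0(p^+)=\begin{pmatrix}A_1+A_2&-2A_2\,p_1^+/p_2^+\\-2A_1\,p_2^+/p_1^+&A_1+A_2\end{pmatrix}.$$
The eigenvalues of this matrix are $(\sqrt{A_1}\pm\sqrt{A_2})^2>0$. Hence $E^\epsilon$ has a local inverse $G^\epsilon$ on a fixed neighbourhood of $E^0(p^+)$, depending smoothly on $\epsilon$.

Set $P^-(q)=-\epsilon^{-1}G^\epsilon(q/\epsilon)$ and $\chi=1/(1+\epsilon)$. Then (i) holds for small $\epsilon$, and
$$(1+\epsilon)\overline P(\epsilon\tilde q)=P^+(\epsilon\tilde q)-G^\epsilon(\tilde q).$$
At $\epsilon=0$, the right side vanishes at $\tilde q=E^0(p^+)$, where its Jacobian is $(-DE^0(p^+))^{-1}$. For small $\epsilon>0$, it therefore has a nearby zero $\tilde q_\epsilon$, at which the eigenvalues of the Jacobian still have positive real parts. Take $q_0=\epsilon\tilde q_\epsilon$. $\square$

### 5.2 A self-similar solution

By Lyapunov's theorem, there are an inner product on $\mathbb R^2$ and $c_1>0$ such that $\langle D\overline P(q)u,u\rangle\ge c_1|u|^2$ for all $u$ and all $q$ near $q_0$. The next lemma uses the corresponding norm.

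**Lemma 6.** *For every small $\varrho>0$, there is a function $w\in C^1(\mathbb R;\mathbb R^2)$ such that $w$ and $q(\zeta)=w(\zeta)-\frac12\zeta w'(\zeta)$ satisfy*
$$|w-q_0|\le\varrho,\qquad|q-q_0|\le\varrho.$$
*Moreover, on each interval of a locally finite partition of $\mathbb R$, either $w''=P^+(q)$ or $w''=P^-(q)$.*

*Proof.* Let $\mathcal B$ be the closed ball with centre $q_0$ and radius $\varrho/2$. For $u\in\mathcal B$ and a piecewise constant control $\varphi:[0,\infty)\to[0,1]$, consider
$$w''=\varphi P^+(q)+(1-\varphi)P^-(q),\qquad w(0)=u,\quad w'(0)=0.\tag{5.2}$$
Note that $q'=\frac12(w'-\zeta w'')$. On an interval where $\varphi=\chi$ and $|q-q_0|\le\varrho$, we have $q''=-\frac\zeta2D\overline P(q)q'$. On such an interval, therefore,
$$|q'(\zeta)|\le|q'(\zeta_1)|\,e^{-c_1(\zeta^2-\zeta_1^2)/4},\qquad\zeta\ge\zeta_1.\tag{5.3}$$

*Step 1: construction of the control.* We construct controls $\varphi^k$, independent of $u$, with values in $\{0,1\}$ on $[0,k)$ and equal to $\chi$ on $[k,\infty)$. Their solutions $(w^k,q^k)$ will be global and will satisfy
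$$\sup_{u\in\mathcal B,\ \zeta\ge0}|q^{k+1}-q^k|\le2^{-k-3}\varrho .\tag{5.4}$$
Start with $\varphi^0\equiv\chi$, for which $w^0=u+\frac12\overline P(u)\zeta^2$ and $q^0\equiv u$. The bounds (5.4) then keep $|q^k-u|\le\varrho/4$, and hence $|q^k-q_0|\le3\varrho/4$.

Given $\varphi^k$, divide $[k,k+1)$ into $j$ equal cells. Replace the control by $1$ on the first fraction $\chi$ of each cell and by $0$ on the rest. As $j\to\infty$, the new controls converge weakly-$*$ to $\varphi^k$. Since (5.2) is affine in the control, Gronwall's inequality shows that $(w,w')$ converges uniformly on $\mathcal B\times[0,\zeta_2]$ for every finite $\zeta_2$.

In particular, the right derivative $q'(k+1)$ is bounded uniformly in $u$ and in large $j$. By (5.3), we can choose $\zeta_2\ge k+1$ such that both the old and the new $q$ vary by at most $2^{-k-5}\varrho$ after $\zeta_2$, for as long as $|q-q_0|\le\varrho$. Next, choose $j$ so that they differ by at most $2^{-k-5}\varrho$ on $[0,\zeta_2]$. Their difference then stays below $2^{-k-3}\varrho$, so the new $q$ never leaves the ball of radius $\varrho$. This defines $\varphi^{k+1}$ and proves (5.4).

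*Step 2: choice of the initial value.* The controls stabilize on bounded intervals to a control with values in $\{0,1\}$. Let $(w,q)$ be its solution. By (5.3), each $q^k$ has a limit $q^k(\infty;u)$ that is continuous in $u$. By (5.4), the same is true of $q$, and $|q(\infty;u)-u|\le\varrho/4$.

The continuous map $u\mapsto q_0+u-q(\infty;u)$ thus sends $\mathcal B$ into itself. By Brouwer's theorem, we can fix $u$ such that $q(\infty;u)=q_0$.

*Step 3: the bound on $w$.* We have $(w^k/\zeta^2)'=-2q^k/\zeta^3$, and $w^k/\zeta^2\to\frac12\overline P(q^k(\infty))$ as $\zeta\to\infty$. Hence
$$w^k(\zeta)=\tfrac12\overline P(q^k(\infty))\,\zeta^2+2\zeta^2\int_\zeta^\infty q^k(\zeta')\,\zeta'^{-3}\,d\zeta'.$$
As $k\to\infty$, the first term tends to $\frac12\overline P(q_0)\zeta^2=0$. Thus $w(\zeta)$ is a weighted average of values of $q$, and so $|w-q_0|\le\varrho$. Finally, extend $w$ evenly. The extension is $C^1$ because $w'(0)=0$. $\square$

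### 5.3 Proof of Theorem 3

Take $q_0$ and $\varrho$ so small that $\gamma_i|w_i|\le\eta$, and take $w''$ right-continuous. For $x_0\in\mathbb R$ and $t<T$, put
$$\zeta=\frac{x_1+\sqrt c\,x_2-x_0}{\sqrt{T-t}},\qquad W=(T-t)\,w(\zeta).$$
Let $\pi_i(t,z)$ have the optimal shape of Lemma 1, with mean $0$ and standard deviation $\beta_i(w''(\zeta))/b$. At $t=T$, set $\pi=\pi^*$. Since $w''$ takes its values in a compact subset of the domain of $F$, the standard deviations are bounded and bounded away from zero.

*Step 1: $\pi$ is a profile.* Consider a time interval on which both agents follow $\pi$, or one of them plays a constant $\nu$. The process $X_1+\sqrt cX_2$ has no drift, and its volatility with respect to $\mathbf B=(B,\widetilde B,\overline B_1,\overline B_2)$ is a vector $\varsigma(\zeta)$. The function $|\varsigma|$ is bounded, bounded away from zero and locally of bounded variation.

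Choose Borel orthogonal matrices $O(\zeta)$ with first row $\varsigma/|\varsigma|$, and define the Brownian motion $\mathbf B'=\int O(\zeta)\,d\mathbf B$. Then
$$d\zeta=\frac{\zeta}{2(T-t)}\,dt+\frac{|\varsigma(\zeta)|}{\sqrt{T-t}}\,d\mathbf B_1'.$$
In the clock $-\log(T-t)$, this equation is autonomous.

Nakao (1972) proves pathwise uniqueness for scalar equations with bounded Borel coefficients whose diffusion coefficient is bounded away from zero and locally of bounded variation. Such equations also have weak solutions. After localizing the linear drift, the Yamada–Watanabe theorem gives a unique strong solution $\zeta$.

Thus $\mathbf B=\int O(\zeta)^\top d\mathbf B'$, and with it $(X,Y)$, is a fixed functional of $\mathbf B'$. This proves uniqueness in law. Starting from a given $\mathbf B'$, the same formulas construct a weak solution. It extends to $T$ because the coefficients of $X$ are bounded.

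*Step 2: no deviation is profitable.* Suppose Agent 2 follows $\pi_2$, while Agent 1 follows $\pi_1$ or a spike deviation, with coefficients $(\alpha,\beta)$. Since $\hat X_1$ is a martingale, Lemma 1 gives
$$J_1\le\hat x_1+\gamma_1\,\mathbb E\int_t^T\Big(s_1\beta-\tfrac12\big(\alpha^2+\beta^2+k_1^2\beta_2^2\big)\Big)dt',\tag{5.5}$$
with equality under $\pi$.

The function $w'$ is Lipschitz, and the nondegenerate process $\zeta$ spends zero time at the switching points. The generalized Itô formula therefore applies to $W_1$. We have $\partial_tW=-q(\zeta)$, so the drift of $W_1$ plus the integrand in (5.5) equals
$$-q_1+s_1\beta-\tfrac12(\alpha^2+\beta^2)(1-w_1'')+\tfrac12\beta_2^2(cw_1''-k_1^2).$$
Since $w_1''<1$, this is at most $-q_1+F_1(w'')=0$, with equality under $\pi$.

Both $W_1$ and its drift are bounded, so its local martingale part is a martingale. Also, $W\to0$ uniformly as $t\to T$. Hence $J_1\le\hat x_1+\gamma_1W_1$, with equality under $\pi$.

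For Agent 2, the corresponding expression is
$$-q_2+s_2\beta-\tfrac12(\alpha^2+\beta^2)(1-cw_2'')+\tfrac12\beta_1^2(w_2''-k_2^2)\le-q_2+F_2(w'')=0,$$
and the same argument applies. Thus $\pi$ is a Nash equilibrium with $V_i=\hat x_i+\gamma_iW_i$, which gives the stated bound.

*Step 3: a continuum of equilibria.* Both branches occur, since otherwise $w_1$ would be unbounded by Lemma 5(i). Hence $\beta_1(w'')$ has a nonempty countable set of jumps. Two values of $x_0$ can give the same profile only if their difference lies in a fixed countable set. Varying $x_0$ therefore produces a continuum of distinct equilibria. $\square$

Step 2 holds for every $\varepsilon>0$, so these equilibria do not rely on the first-order nature of Definition 2. They act like trigger strategies. On the thin strips where $w''=P^-(q)$, both agents explore very little. An agent who explores more pushes the state out of these strips, into a region where his opponent explores heavily and so raises the variance of his relative wealth. The policies use both wealth levels, and they are not functions of $\hat x_i$ alone.

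## 6 Conclusion

Under Assumption 1, the exploratory mean-variance game has exactly one regular time-consistent Nash equilibrium, for any number of agents and any horizon. Among Borel feedback policies, uniqueness can fail for every pair of competition weights in $(0,1)$, and the equilibrium values are not unique either.

Two questions remain open here. The first is uniqueness among wealth-dependent policies when $\theta$ is unbounded, as in the untruncated Gaussian mean return model. The second is whether the discontinuous equilibria, which we construct for $\theta=0$ under (5.1), persist with a nonzero risk premium or with symmetric agents.
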